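# Optimal transient growth of multistep first-order methods on strongly convex quadratics

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how far the iterates of a first-order algorithm must stray from the minimizer if the algorithm is to converge at a prescribed rate. We consider strongly convex quadratic problems with condition number $\kappa$, methods that have constant scalar coefficients and store $d\ge2$ iterates, and the worst case over all initial values of these iterates. For every attainable rate and every $d$, we determine the smallest possible transient peak up to absolute constants. The peak of order $\sqrt\kappa$ known for Polyak's and Nesterov's methods is unavoidable at accelerated rates when $d$ is bounded, but memory can reduce it. With the initial state measured in the Euclidean norm and $d$ of order $\sqrt\kappa$, explicit methods have a peak of order $\kappa^{1/4}$ at Polyak's rate and $\kappa^{1/8}$ at Nesterov's rate. No amount of memory improves these exponents.**

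***Index Terms*— Acceleration, convex optimization, fundamental limitations, multistep methods, positive real functions, transient growth.**

## I. Introduction

Momentum reduces the number of iterations needed to solve a strongly convex quadratic problem from the order of the condition number $\kappa$ to the order of $\sqrt\kappa$ [1]–[3]. It also allows the error to grow before it decays. This matters when an algorithm is stopped early, or when it inherits its stored iterates from an earlier stage of a computation.

Samuelson, Mohammadi, and Jovanović [4] computed the worst-case response of Polyak's heavy-ball and Nesterov's methods with rate-optimal parameters on quadratic problems. They showed that it peaks at a value of order $\sqrt\kappa$. In [5], they obtained the same order for Nesterov's method on smooth strongly convex functions, and they proposed as a future direction the design of algorithms that balance acceleration against transient growth. These results concern particular algorithms. They do not say whether a peak of order $\sqrt\kappa$ is the price of the rate itself.

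In this paper, we answer this question for quadratic problems and for all methods that form the next iterate from $d$ stored iterates and one gradient, using constant scalar coefficients. We give one formula for the smallest achievable worst-case peak. It holds up to absolute constants for every condition number, attainable rate, and memory $d\ge2$, and for every $\ell_p$ norm on the stored iterates. In the performance measure of [4], it shows that

- with bounded memory, every method in this class with an accelerated rate has a peak of order at least $\sqrt\kappa$;
- with unrestricted memory, the optimal peak has order $\kappa^{1/4}$ at the rate of the heavy-ball method and $\kappa^{1/8}$ at the rate of Nesterov's method;
- with unrestricted memory, a bounded peak is compatible with a settling time of order $\kappa^{2/3}$, and with no smaller order.

The peak of the heavy-ball method was also studied in [6]. Reference [7] lowers it through a smaller momentum parameter, with and without averaging, under a gap assumption on the spectrum of the Hessian. Reference [8] bounds the peak of a single difference equation in terms of its roots, and [9] synthesizes time-varying methods for a fixed horizon and a single initial point. The closest tradeoff result is [10], which relates settling time to noise amplification for two-step methods. To our knowledge, neither a lower bound on the peak for arbitrary memory nor a method with a peak of order below $\sqrt\kappa$ at an accelerated rate was known in the setting of [4].

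Two of our tools come from earlier work. The analysis of multistep methods through characteristic polynomials follows [11]. The passage from a rate guarantee to an analytic function that omits a ray is the gain-margin argument used in [12], [13] to prove that Polyak's rate is optimal.

Section II defines the class of methods and states the formula. Section III proves the lower bound. Section IV constructs methods that attain it and derives the scaling with $\kappa$. Section V closes with the limitations of our results.

## II. Motivation and background

Fix $0<m<L$, let $\kappa:=L/m$, and consider the minimization over $\mathbb R^n$ of

$$f(x)=\tfrac12x^TQx+q^Tx,\qquad Q=Q^T,\quad mI\preceq Q\preceq LI. \tag{1}$$

A *$d$-step method* is an iteration

$$x^{t+d}=\sum_{j=1}^d\beta_jx^{t+d-j}-\alpha\nabla f\Big(\sum_{j=1}^d\gamma_jx^{t+d-j}\Big),\qquad \sum_j\beta_j=\sum_j\gamma_j=1, \tag{2}$$

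whose real coefficients may depend on $m$ and $L$ but not on $Q$ or $q$. For $d=2$ and $(\beta_1,\beta_2)=(1+\beta,-\beta)$, the choice $(\gamma_1,\gamma_2)=(1,0)$ gives the heavy-ball method and $\gamma_j=\beta_j$ gives Nesterov's method.

Let $x^\star$ be the minimizer, and stack $x^t-x^\star,\dots,x^{t+d-1}-x^\star$ into the state $\psi^t$. Then

$$\psi^{t+1}=A\psi^t,\qquad x^t-x^\star=\Phi(t)\psi^0,\qquad \Phi(t):=CA^t,$$

where $A$ is a block companion matrix and $C=[\,I\ \ 0\ \cdots\ 0\,]$. The method *has rate* $\rho\in(0,1)$ if the spectral radius of $A$ is at most $\rho$ for every $Q$ in (1). As in [10], we call $T:=1/(1-\rho)$ the settling time. With optimal parameters, the heavy-ball and Nesterov's methods have the rates [3]

$$\rho_{\rm hb}=1-\frac{2}{\sqrt\kappa+1},\qquad \rho_{\rm na}=1-\frac{2}{\sqrt{3\kappa+1}}.$$

No method (2) has a rate below $\rho_{\rm hb}$ [12], [13].

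For $p\in[1,\infty]$, let $\nu:=1/p$, and let $\|\psi\|_{(p)}$ be the $\ell_p$ norm of the sequence of Euclidean norms of the blocks of $\psi$. The transient peak of a method is

$$J_p:=\sup_{Q,\ t\ge0,\ \psi^0\ne0}\frac{\|x^t-x^\star\|_2}{\|\psi^0\|_{(p)}}\ \ge\ 1.$$

Thus $J_2=\sup_{Q,t}\sigma_{\max}(\Phi(t))$ is the measure used in [4], while $J_\infty$ compares the largest error with the largest initial error. For the two optimally tuned methods, [4, Theorem 1] gives $\sigma^2_{\max}(\Phi(t))=(t-1)^2\rho^{2t}+t^2\rho^{2t-2}$, so that $J_2$ has order $\sqrt\kappa$.

Let $J_p^\star$ be the infimum of $J_p$ over all $d$-step methods with rate $\rho\in[\rho_{\rm hb},1)$. Define

$$\Delta:=1-\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2=1-\frac{\kappa}{(2T-1)^2},\qquad S:=\min\{T,\Delta^{-1/2}\}.$$

The number $\Delta\in[0,1)$ measures the slack in the rate. We have $1\le S\le T$, with $S=T$ at $\rho=\rho_{\rm hb}$, where $\Delta=0$. With $d_T:=\min\{d,T\}$ and $d_S:=\min\{d,S\}$, set

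$$\Gamma_p:=\max\left\{1,\ \ \frac{\kappa}{T\,d_T^{\,1+\nu}},\ \ \sqrt{\frac{\kappa\,S}{T\,(d_T\,d_S)^{\nu}}}\ \right\}. \tag{3}$$

Our main result, proved in Theorems 1 and 2, is that for all $\kappa>1$, $\rho\in[\rho_{\rm hb},1)$, $d\ge2$, and $p\in[1,\infty]$,

$$\boxed{\ \Gamma_p/42\ \le\ J_p^\star\ \le\ c\,\Gamma_p\ } \tag{4}$$

where $c$ is an absolute constant. Table I lists special cases.

| Rate | $d=2$, any $p$ | Best $d$, $p=2$ | Best $d$, $p=\infty$ |
|---|---|---|---|
| $\rho_{\rm hb}$ | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/2}$ |
| $\rho_{\rm na}$ | $\kappa^{1/2}$ | $\kappa^{1/8}$ | $\kappa^{1/4}$ |

TABLE I: Order of the optimal peak $J_p^\star$ on quadratic problems.

We use standard facts about the class $\mathcal P$ of functions $F$ that are analytic in $|w|<1$ and satisfy $\operatorname{Re}F>0$ and $F(0)=1$; see [14]. Each $F\in\mathcal P$ has the Herglotz representation

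$$F(w)=\int\frac{1+\zeta w}{1-\zeta w}\,\mathrm d\pi(\zeta)$$

for a probability measure $\pi$ on the unit circle. In particular, its Taylor coefficients have modulus at most $2$. The class $\mathcal P$ is convex, is closed under taking reciprocals, and contains $(1+uw)/(1-vw)$ for all $u,v\in[-1,1]$.

## III. Transient responses of multistep methods

Throughout this section, we fix a $d$-step method with rate $\rho$ and assume that $J_p$ is finite.

### A. Dimensionality reduction

Set $z^t:=x^{t+d-1}-x^\star$, so that $\psi^0$ consists of $z^{1-d},\dots,z^0$, and put $z^{-k}:=0$ for $k\ge d$. We call $(z^{-k})_{k\ge0}$ the *history*. Along an eigenvector of $Q$ with eigenvalue $\lambda$, iteration (2) reads

$$\sum_{j\ge0}a_j(\lambda)\,z^{t-j}=0,\qquad t\ge1, \tag{5}$$

where the $a_j(\lambda)$ are the coefficients of

$$\chi_\lambda(w):=1-\sum_{j=1}^d(\beta_j-\alpha\lambda\gamma_j)\,w^j.$$

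Rate $\rho$ means that $\chi_\lambda$ has no zeros in $|w|<1/\rho$ for any $\lambda\in[m,L]$. Hence $\chi_\lambda>0$ on $[-1,1]$. Note also that $\chi_\lambda(1)=\alpha\lambda$.

For a power series $F=\sum_jF_jw^j$, define

$$H[F]:=\sum_{t\ge1}w^t\sum_{k\ge0}F_{t+k}\,z^{-k}.$$

Separating the history from the later terms in (5) shows that $Z:=\sum_{t\ge1}z^tw^t$ satisfies

$$\chi_\lambda Z=-H[\chi_\lambda]. \tag{6}$$

The first lemma is a resolvent estimate of Kreiss type [15]. It says that a small peak prevents $\chi_\lambda$ from varying quickly.

*Lemma 1:* For $\lambda\in[m,L]$ and $u,v\in(-1,1)$,

$$\frac{\chi_\lambda(u)}{\chi_\lambda(v)}\ \le\ 1+J_p\,\frac{|u-v|}{1-|v|}\,\min\Big\{d,\frac1{1-|u|}\Big\}^{\nu}.$$

*Proof:* Assume $u\ne v$, and take the history $z^{-k}=u^k$ for $0\le k<d$. Its $\ell_p$ norm is at most $\min\{d,1/(1-|u|)\}^\nu$. Since $\sum_{k<j}u^kv^{j-1-k}=(u^j-v^j)/(u-v)$, equation (6) gives

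$$\sum_{t\ge1}z^tv^{t-1}=-\frac{\chi_\lambda(u)-\chi_\lambda(v)}{(u-v)\,\chi_\lambda(v)}.$$

The left-hand side has modulus at most $\sup_t|z^t|/(1-|v|)$, and $|z^t|$ is at most $J_p$ times the norm of the history. ∎

### B. Consequences of the convergence rate

The ratio $\chi_L/\chi_m$ omits $(-\infty,0]$ in $|w|<1/\rho$. Indeed, if $\chi_L(w)+s\chi_m(w)=0$ with $s\ge0$, then $\chi_\lambda(w)=0$ for $\lambda=(L+sm)/(1+s)\in[m,L]$. The principal square root

$$G:=(\chi_L/\chi_m)^{1/2}$$

therefore has positive real part in this disk, with $G(0)=1$ and $G(1)=\sqrt\kappa$. The next lemma shows that $G$ must vary substantially.

*Lemma 2:* Let $r:=1-1/S$. Then

(a) $G(w)\le(1+\rho|w|)/(1-\rho|w|)$ for $w\in[-1,1]$;

(b) $G(\rho)\ge\sqrt\kappa/2$;

(c) $G(-r)\le7/S$.

*Proof:* The Herglotz representation of $G(\cdot/\rho)$ gives, for real $w$,

$$G(w)=\int k_\zeta(\rho w)\,\mathrm d\pi(\zeta),\qquad k_\zeta(s):=\frac{1-s^2}{|1-\zeta s|^2}\le\frac{1+|s|}{1-|s|}.$$

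This proves (a). At $w=1$, it also recovers $\rho\ge\rho_{\rm hb}$.

For (b), we have $|1-\zeta\rho^2|\le|1-\zeta\rho|+\rho(1-\rho)\le(1+\rho)|1-\zeta\rho|$. Therefore

$$\frac{k_\zeta(\rho^2)}{k_\zeta(\rho)}\ge\frac{1+\rho^2}{(1+\rho)^2}\ge\frac12,$$

and $G(\rho)\ge G(1)/2$.

For (c), note that $0\le r\le\rho$. If $\rho<1/2$, then $S<2$ and (a) gives $G(-r)\le5/3$, which suffices. Let $\rho\ge1/2$, and let $\pi_-$ be the mass of $\{\operatorname{Re}\zeta\le0\}$. On this set,

$$\frac{1-\rho}{1+\rho}\,k_\zeta(\rho)\le\frac{(1-\rho)^2}{1+\rho^2}\le\frac15.$$

Elsewhere the left-hand side is at most $1$. Consequently,

$$1-\Delta\le\sqrt{1-\Delta}=\frac{1-\rho}{1+\rho}\,G(1)\le1-\frac45\pi_-,$$

so $\pi_-\le5\Delta/4\le5/(4S^2)$. For $\operatorname{Re}\zeta>0$, we have $k_\zeta(-\rho r)\le1-\rho^2r^2\le4/S$. For every $\zeta$, we have $k_\zeta(-\rho r)\le2S$. Thus $G(-r)\le4/S+2S\pi_-\le7/S$. ∎

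### C. Transient growth analysis

Comparing the two lemmas yields the lower bound in (4).

*Theorem 1:* Every $d$-step method (2) with rate $\rho$ on the quadratic problems (1) satisfies $J_p\ge\Gamma_p/42$ for all $p\in[1,\infty]$.

*Proof:* We treat the terms in (3) separately. The first is covered by $J_p\ge1$.

For the third term, Lemma 1 with $(u,v)=(\rho,-r)$ and $(u,v)=(-r,\rho)$ gives

$$\frac{\chi_L(\rho)}{\chi_L(-r)}\le3J_p\,S\,d_T^\nu,\qquad \frac{\chi_m(-r)}{\chi_m(\rho)}\le3J_p\,T\,d_S^\nu.$$

The product of the left-hand sides is $G^2(\rho)/G^2(-r)$, which is at least $\kappa S^2/196$ by Lemma 2. Hence

$$42^2J_p^2\ \ge\ \frac{\kappa S}{T(d_Td_S)^\nu}.$$

If $d>T$, the second term is at most $\kappa/T^2\le4$, and there is nothing to prove. Let $d\le T$ and $s:=(d-1)/(d+1)$, so that $0\le\rho-s\le2/d$. Lemma 1 gives

$$\frac{\chi_m(s)}{\chi_m(\rho)}\le1+2J_pTd^{\nu-1}\le3J_pTd^{\nu-1}.$$

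Next, write $\chi_L(w)=\prod_{i=1}^d(1-\mu_iw)$ with $|\mu_i|\le1$. For $w\in[0,1)$, the derivative of $\log|1-\mu_iw|$ is at most $1/(1+w)$. It follows that

$$\frac{\chi_L(\rho)}{\chi_L(s)}\le\Big(\frac{2}{1+s}\Big)^d=\Big(1+\frac1d\Big)^d\le\mathrm e.$$

Lemma 2(a) gives $G(s)\le d$. Combining these estimates with Lemma 2(b),

$$\kappa/4\ \le\ G^2(\rho)\ \le\ 3\mathrm e\,J_pTd^{\nu-1}G^2(s)\ \le\ 3\mathrm e\,J_pTd^{1+\nu}.$$

Since $12\mathrm e<42$, the proof is complete. ∎

## IV. Filtering approach for attaining the bound

The heavy-ball method amplifies the initial velocity by a factor of order $\kappa/T$. We reduce this amplification by imposing its recursion on a filtered version of the iterates. A filter of length $N$ and static gain $W$ divides the amplification by $W$, but its own coefficients create a transient of order $W/N^\nu$. The construction balances these two effects. A second filter controls the oscillating mode that appears when $\rho$ is close to $\rho_{\rm hb}$.

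We fix $\kappa>1$, $\rho\in[\rho_{\rm hb},1)$, $d\ge2$, and $p\in[1,\infty]$, and we let $p'$ be the conjugate exponent, $1/p'=1-\nu$.

### A. Reduction to filters with infinite memory

For a power series $F$, let $\|F\|_s$ be the $\ell_s$ norm of its coefficients, and define

$$\|F\|_*:=\sup_{t\ge0}\frac{|F_t|}{1+t/T},\qquad \tilde F(w):=F(-w).$$

We repeatedly use $\|FF'\|\le\|F\|_1\|F'\|$, which holds for each of these norms. For vector or matrix coefficients, $|\cdot|$ is the Euclidean or spectral norm. Since $Q$ is symmetric, coefficient bounds that are uniform in $\lambda$ remain valid when $Q$ is substituted for $\lambda$.

For $u\in[0,1]$, let $\ell_u(w):=1-(1-u)w$, so that $\|\ell_u\|_1\le2$. For $v\in(0,1]$, we have $\ell_u/\ell_v=1+(u-v)w/\ell_v$ and

$$\Big\|\frac1{\ell_v}\Big\|_1=\frac1v,\qquad \Big\|\frac1{\ell_v}\Big\|_{p'}\le v^{\nu-1},\qquad \Big\|\frac{\ell_u}{\ell_v}\Big\|_1\le\begin{cases}2,&u\le v,\\ u/v,&u\ge v.\end{cases} \tag{7}$$

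A *design* is a family $\Omega_\lambda$, $\lambda\in[m,L]$, of real power series with absolutely summable coefficients that is affine in $\lambda$, has no zeros in $|w|<1$, and satisfies

$$\Omega_\lambda(0)=1,\qquad \Omega_\lambda(\rho)=(\lambda/m)\,\Omega_m(\rho).$$

Consider recursion (5) with the coefficients of $\Omega_Q$; identity (6) remains valid for it. The design *has gain $B$* if $\|Z\|_*\le B$ for every $Q$ in (1) and every finitely supported history of $(p)$-norm at most $1$.

The next lemma turns a design into a method. It cancels poles by the look-ahead device of digital filter design [16].

*Lemma 3:* Let $\Omega_\lambda$ be a design with gain $B$. Let $E$ be a product of at most three factors $1-\tau w^N$, with $N\ge1$ and real $|\tau|\le1/2$, such that each $E\Omega_\lambda$ is a polynomial of degree at most $d$. Then $\chi_\lambda(w):=(E\Omega_\lambda)(\rho w)$ defines a $d$-step method with rate $\rho$, and

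$$\|z^t\|_2\le(27B+13)\,(1+t/T)\,\rho^t\,\|\psi^0\|_{(p)},\qquad t\ge0.$$

*Proof:* Suppose that $z$ solves the recursion of $(1-\tau w^N)\Omega_Q$ with a history of norm at most $1$. Then $y^t:=z^t-\tau z^{t-N}$ solves the recursion of $\Omega_Q$ with a history of norm at most $3/2$. For $t\ge1$, this gives

$$\|z^t\|_2\le\tfrac32B(1+t/T)+\tfrac12\|z^{t-N}\|_2.$$

By induction on $t$, the design $(1-\tau w^N)\Omega_\lambda$ has gain $3B+1$. Hence $E\Omega_\lambda$ has gain $27B+13$.

Write $\chi_\lambda=1-\sum_{j=1}^d(\beta_j-\lambda\alpha_j)w^j$. We have $\chi_\lambda(1)=\alpha\lambda$ with $\alpha:=\chi_m(1)/m>0$. Therefore $\sum_j\beta_j=1$ and $\sum_j\alpha_j=\alpha$, and $\gamma_j:=\alpha_j/\alpha$ gives a method of the form (2). It has rate $\rho$ because $\chi_\lambda$ has no zeros in $|w|<1/\rho$. Finally, if $z$ is a trajectory of this method, then $\rho^{-t}z^t$ solves the recursion of $E\Omega_Q$, and its history $\rho^kz^{-k}$ has norm at most $\|\psi^0\|_{(p)}$. ∎

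### B. The underlying two-step recursion

In this subsection and the next, we assume $\kappa>T$ and set

$$K:=\min\{2\kappa/T,\ T\}.$$

We always have $S\le K$. This is clear if $K=T$. If $K<T$, then $\kappa<T^2/2$, so $\Delta>1/2$ and $S<\sqrt2<K$.

Let $\mu:=1/K$ if $K<T$, let $\mu:=0$ if $K=T$, and put $\beta:=1-\mu$. Define

$$g_\lambda:=\ell_0\ell_\mu+\Big(\frac\lambda m-1\Big)\frac{(1-\rho)\,\ell_\mu(\rho)}{\rho}\,w\ =:\ 1-b_\lambda w+\beta w^2.$$

Then $g_\lambda(\rho)=(\lambda/m)g_m(\rho)$, and $b_\lambda$ decreases from $b_m=1+\beta$.

*Lemma 4:* The family $g_\lambda$ is a design. Moreover, for $\lambda\in[m,L]$,

$$\|\ell_\mu/g_\lambda\|_*\le3\quad\text{and}\quad\|\ell_{1/K}/g_\lambda\|_*\le3\qquad\text{if }b_\lambda\ge0,$$

$$\|\tilde\ell_{1/S}/g_\lambda\|_*\le4\qquad\text{if }b_\lambda<0.$$

*Proof:* If $K<T$, then $g_L(\rho)\le(K/2)(1/T+1/K)\le1$, which implies $b_L\ge0$. If $K=T$, then $\beta=1$ and $g_L(\rho)=(1-\Delta)(1+\rho)^2$. This gives

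$$2+b_L=\Delta(1+\rho)^2/\rho\ge4\Delta. \tag{8}$$

In both cases $|b_\lambda|\le1+\beta$. We now drop the subscript $\lambda$.

The polynomial $g$ is a convex combination of $(1-w)(1-\beta w)$ and $(1+w)(1+\beta w)$. Hence $g/((1+w)\ell_\mu)\in\mathcal P$. It follows that $g$ has no zeros in $|w|<1$, and that $P:=(1+w)\ell_\mu/g$ satisfies $\|P\|_\infty\le2$. The identity $g+(1+w)(\beta+b-\beta w)=1+\beta+b$ yields

$$(1+\beta+b)\,\ell_\mu/g=\ell_\mu+(\beta+b-\beta w)P.$$

For $b\ge0$, we obtain

$$\|\ell_\mu/g\|_\infty\le\frac{1+4\beta+2b}{1+\beta+b}\le3. \tag{9}$$

This settles the case $K<T$.

Let $K=T$ and write $b=2\cos\phi$. The coefficient $h_t$ of $w^t$ in $w/g$ is $\sin(t\phi)/\sin\phi$, interpreted as a limit when $\sin\phi=0$. In particular, $|h_t|\le t$. For $b\ge0$, the claim follows from (9) and $\ell_{1/T}=\ell_0+w/T$.

For $b<0$, replacing $w$ by $-w$ in (9) gives $\|(1+w)/g\|_\infty\le3$. By (8), $\sin^2\phi\ge1+b/2\ge2\Delta$. Therefore

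$$|h_t|\le\min\{t,\Delta^{-1/2}\}\le S(1+t/T).$$

The claim follows from $\tilde\ell_{1/S}=(1+w)-w/S$. ∎

### C. The filter

Let $N$ be an integer with $1\le N\le K$, and let $W\in[1,N^{1+\nu}]$. Define $N_S:=\min\{N,S\}$ and

$$\epsilon:=\frac1N,\quad \eta:=\min\Big\{1,\frac WN\Big\},\quad \xi:=\max\Big\{\frac1N,\frac W{N^2}\Big\},\quad \delta:=\frac1{N_S},\quad \omega:=N_S^{\nu-1}.$$

These numbers satisfy

$$\epsilon\le\eta\le1,\qquad \epsilon\le\xi\le N^{\nu-1},\qquad \eta\xi N^2=W,\qquad \epsilon\le\delta\le\omega\le1.$$

The filter is

$$R:=R_+R_-,\qquad R_+:=\frac{\ell_\eta\,\ell_\xi}{\ell_\epsilon^2},\qquad R_-:=\frac{\tilde\ell_\omega}{\tilde\ell_\delta}.$$

*Lemma 5:* With $X:=1+W/N^\nu$ and $\Lambda:=S/N_S^\nu$,

$$\|R\|_{p'}\le4X,\qquad \|\ell_0R\|_{p'}\le32, \tag{10}$$

$$\Big\|\frac1R\Big\|_1\le8,\qquad \Big\|\frac1{R\,\ell_{1/K}}\Big\|_1\le4+\frac{2K}W,\qquad \Big\|\frac1{R\,\tilde\ell_{1/S}}\Big\|_1\le4\Lambda. \tag{11}$$

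*Proof:* The series $Y:=\epsilon w/\ell_\epsilon$ has nonnegative coefficients, with $\|Y\|_1=1$ and $\|Y\|_{p'}\le N^{-\nu}$. Also, $\ell_u/\ell_\epsilon=1+(uN-1)Y$. Hence $R_+=1+YY'$, where $Y'$ has nonnegative coefficients that sum to $W-1$. Since $\ell_0Y=\epsilon w(1-Y)$, we get

$$\|R_+\|_{p'}\le X,\qquad \|\ell_0R_+\|_1\le2+2W/N\le2X.$$

The factorizations $\ell_0R_+=\ell_\eta(1-Y)(1+(\xi N-1)Y)$ and $\ell_0^2R_+=\ell_\eta\ell_\xi(1-Y)^2$ give

$$\|\ell_0R_+\|_{p'}\le4(1+\xi N^{1-\nu})\le8,\qquad \|\ell_0^2R_+\|_1\le16.$$

To include $R_-$, we use

$$R_-=1-\frac{(\omega-\delta)w}{\tilde\ell_\delta},\qquad \frac{2-\delta}{\tilde\ell_\delta}=1+\frac{(1-\delta)\,\ell_0}{\tilde\ell_\delta},\qquad \Big\|\frac1{\tilde\ell_\delta}\Big\|_{p'}\le\frac1\omega.$$

For every series $F$, these imply $\|FR_-\|_{p'}\le2\|F\|_{p'}+\|\ell_0F\|_1$. Taking $F=R_+$ and $F=\ell_0R_+$ proves (10).

By (7), $\|1/R_+\|_1\le4$ and $\|1/R_-\|_1\le2$, which gives the first bound in (11). For the second, let $F:=\ell_\epsilon/\ell_{1/K}$, so that $\|F\|_1\le K/N$. If $W\le N$, then $\xi=\epsilon$, and $1/(R_+\ell_{1/K})=F/\ell_\eta$ has $\ell_1$ norm at most $K/W$. If $W>N$, then $\eta=1$, and

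$$\frac1{R_+\ell_{1/K}}=\frac{\ell_\epsilon}{\ell_\xi}+\Big(\epsilon-\frac1K\Big)\frac{wF}{\ell_\xi}$$

has $\ell_1$ norm at most $2+K/W$. The third bound follows from $\|\ell_\delta/(\ell_\omega\ell_{1/S})\|_1\le\delta S/\omega=\Lambda$. ∎

### D. Optimal transient growth

We can now prove the upper bound in (4), together with an estimate for the entire response.

*Theorem 2:* There is an absolute constant $c$ with the following property. For all $\kappa>1$, $\rho\in[\rho_{\rm hb},1)$, $d\ge2$, and $p\in[1,\infty]$, there is a $d$-step method (2) with rate $\rho$ such that, for every quadratic problem (1), every initial state, and every $t\ge0$,

$$\|x^{t+d-1}-x^\star\|_2\ \le\ c\,\Gamma_p\,(1+t/T)\,\rho^t\,\|\psi^0\|_{(p)}. \tag{12}$$

In particular, $J_p\le c\,\Gamma_p$.

*Proof:* The last statement follows from $(1+t/T)\rho^t\le1$. If $\kappa\le T$, gradient descent with stepsize $1/L$ contracts the error by the factor $1-1/\kappa\le\rho$, and (12) holds. Assume $\kappa>T$ and set

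$$N:=\max\{1,\lfloor d_T/4\rfloor\},\qquad\text{so that}\qquad d_T/8\le N\le T.$$

By Lemma 3, it suffices to find a design with gain $O(\Gamma_p)$ and a suitable factor $E$. All histories below have norm at most $1$.

*Case 1: $N\le K$.* The function $s\mapsto s/\min\{N,s\}^\nu$ is nondecreasing, and $1\le S\le K$. Hence $1\le\Lambda\le K/N^\nu$, and

$$W:=\min\big\{N^{1+\nu},\ \sqrt{KN^\nu/\Lambda}\,\big\}$$

lies in $[N^\nu,N^{1+\nu}]$. We take the design $\Omega_\lambda:=Rg_\lambda$.

The filtered sequence $y^t:=\sum_{j\ge0}R_jz^{t-j}$ solves the recursion of $g_Q$ for $t\ge1$. Therefore

$$g_Q\sum_{t\ge0}y^tw^t=y^0-\beta wy^{-1}.$$

We also have $\sum_{t\ge1}y^tw^t=RZ+H[R]$, and so

$$Z=\frac1R\,g_Q^{-1}\big(y^0-\beta wy^{-1}\big)-\frac{y^0+H[R]}R. \tag{13}$$

By Hölder's inequality and (10), the vectors $y^0$ and $y^{-1}$ and all coefficients of $H[R]$ have norm at most $4X$. In the same way,

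$$\|y^0-y^{-1}\|_2\le\|\ell_0R\|_{p'}\le32.$$

The last term in (13) thus has $*$-norm at most $32X$.

We split the first term in (13) between two spectral subspaces of $Q$. On the subspace where $b_\lambda\ge0$, we write

$$y^0-\beta wy^{-1}=\ell_\mu y^0+\beta w(y^0-y^{-1}).$$

Lemmas 4 and 5 bound the $*$-norm of this part by

$$\Big\|\frac1R\Big\|_1\cdot3\cdot4X+\Big\|\frac1{R\,\ell_{1/K}}\Big\|_1\cdot3\cdot32\ \le\ 96X+384+\frac{192K}W.$$

On the subspace where $b_\lambda<0$, they give the bound

$$\Big\|\frac1{R\,\tilde\ell_{1/S}}\Big\|_1\cdot4\cdot8X\ \le\ 128\Lambda X.$$

The design therefore has gain $640\Lambda X+192K/W$. Our choice of $W$ gives

$$\Lambda X\le2\sqrt{\frac{K\Lambda}{N^\nu}},\qquad \frac KW=\max\Big\{\frac K{N^{1+\nu}},\ \sqrt{\frac{K\Lambda}{N^\nu}}\Big\}.$$

Both are $O(\Gamma_p)$, because $K\le2\kappa/T$, $N\ge d_T/8$, and $N_S\ge d_S/8$.

Finally, let

$$E:=\big(1-(1-\epsilon)^Nw^N\big)^2\big(1-(\delta-1)^Nw^N\big).$$

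Here $(1-\delta)^N\le(1-\epsilon)^N\le1/\mathrm e$, and $E$ is divisible by $\ell_\epsilon^2\tilde\ell_\delta$. If $N\ge2$, then $E\Omega_\lambda$ is a polynomial of degree at most $3N+2\le4N\le d$. If $N=1$, then $E=R=1$ and the degree is at most $2$.

*Case 2: $N>K$.* Since $N\le T$, we have $K=2\kappa/T>2$. Set

$$W:=\min\{K,\sqrt{KN^\nu}\},\qquad \epsilon:=1/N,\qquad \eta:=W/N,\qquad \sigma:=W/K,$$

so that $\epsilon\le\eta\le\sigma\le1$. Let $U:=\ell_0\ell_\sigma$ and $V:=\ell_\eta/\ell_\epsilon$. Using $\ell_\eta(\rho)/\ell_\sigma(\rho)\ge\eta/\sigma$ and $\ell_\epsilon(\rho)\le2/N$, we obtain

$$\frac{V(\rho)}{U(\rho)}\ge T\cdot\frac KN\cdot\frac N2=\kappa.$$

We may therefore define

$$\Omega_\lambda:=(1-\theta)U+\theta V,\qquad \theta:=\Big(\frac\lambda m-1\Big)\frac{U(\rho)}{V(\rho)-U(\rho)}\in[0,1].$$

This family satisfies $\Omega_\lambda(\rho)=(\lambda/m)\Omega_m(\rho)$.

Because $\eta$ lies between $\epsilon$ and $\sigma$, the function $V/\ell_\sigma$ is a convex combination of $1/\ell_\epsilon$ and $1/\ell_\sigma$. Thus $\Omega_\lambda/\ell_\sigma\in\mathcal P$. It follows that $\Omega_\lambda$ is a design, and that $P:=\ell_\sigma/\Omega_\lambda$ satisfies $\|P\|_\infty\le2$. By (7),

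$$\Big\|\frac1{\Omega_\lambda}\Big\|_\infty\le\frac2\sigma,\qquad \Big\|\frac{\theta}{\ell_\epsilon\Omega_\lambda}\Big\|_\infty=\Big\|\frac{1-(1-\theta)\ell_0P}{\ell_\eta}\Big\|_\infty\le5.$$

The polynomial $H[U]$ has $\ell_1$ norm at most $|U_1|+2|U_2|\le4$. Moreover, $H[V]=yw/\ell_\epsilon$, where

$$y:=(\eta-\epsilon)\sum_{k\ge0}(1-\epsilon)^kz^{-k},\qquad \|y\|_2\le\eta N^{1-\nu}=W/N^\nu.$$

Substituting in (6), we find that the design has gain

$$\frac{8K}W+\frac{5W}{N^\nu}\ \le\ 13\max\Big\{1,\sqrt{K/N^\nu}\Big\}.$$

This is $O(\Gamma_p)$, since $S/d_S^\nu\ge1$. With $E:=1-(1-\epsilon)^Nw^N$, the product $E\Omega_\lambda$ is a polynomial of degree at most $N+2\le4N\le d$. ∎

We finish by expressing (4) in terms of the condition number. The symbol $\asymp$ denotes equality up to absolute constant factors.

*Proposition 1:* Let $\kappa>1$, $d\ge2$, and $D:=\min\{d,\sqrt\kappa\}$. For methods (2) on the quadratic problems (1), the following hold.

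(i) At Polyak's rate $\rho_{\rm hb}$,

$$J_p^\star\asymp\sqrt\kappa/D^\nu.$$

(ii) At Nesterov's rate $\rho_{\rm na}$,

$$J_p^\star\asymp\max\big\{\sqrt\kappa/D^{1+\nu},\ \kappa^{1/4}/D^{\nu/2}\big\}.$$

(iii) At every attainable rate, $J_p^\star\ge\kappa/(42\,d^{1+\nu}T)$. For $d=2$, we have $J_p^\star\asymp\max\{1,\kappa/T\}$.

(iv) For every $d$ and every attainable rate, $J_2^\star\ge\sqrt\kappa/(42\,T^{3/4})$. For $T=d=\lceil\kappa^{2/3}\rceil$, we have $J_2^\star\asymp1$.

*Proof:* Each statement follows from (4). In (i), $S=T\asymp\sqrt\kappa$. In (ii), $T\asymp\sqrt\kappa$ and $S\le5/2$, because $\Delta\ge1/2$ for $\kappa\ge8$ and $T\le5/2$ otherwise. In (iii), we use $d_T\le d$ and $S\le\max\{\sqrt2,2\kappa/T\}$. The first part of (iv) uses $d_T\le T$ and $S\ge d_S^\nu$. In the second part, $T\ge2$ and $\kappa\le T^{3/2}$ imply $\Delta\ge1/2$, so $S\le\sqrt2$. ∎

*Remark 1:* The improvement is not merely an effect of dividing by the Euclidean norm of a longer state. For $p=\infty$, the normalization is the largest initial error, and memory of order $\kappa^{1/4}$ still lowers the peak at Nesterov's rate from order $\sqrt\kappa$ to order $\kappa^{1/4}$.

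*Remark 2:* All of our bounds concern the worst initial state. For the special choice $x^0=x^1$, Nesterov's method has no transient growth on quadratic problems [5, Theorem 3]. In Case 1 of Theorem 2, the filter is a common factor of all the polynomials $\chi_\lambda$. It changes how the stored iterates are processed, but it leaves the transfer function from gradient to query point equal to that of a heavy-ball method.

## V. Concluding remarks

We have determined, up to absolute constants, the smallest worst-case transient peak of constant-coefficient multistep methods on strongly convex quadratic problems. The $\sqrt\kappa$ law of [4] holds for every accelerated method in this class that has bounded memory. With sufficient memory, the optimal peak in the same measure has order $\kappa^{1/4}$ at Polyak's rate and $\kappa^{1/8}$ at Nesterov's rate. The methods that achieve this use one gradient per iteration and store $d$ vectors.

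We have not optimized the constants, and the constant $c$ produced by our proof is large. Our results do not cover time-varying coefficients or other choices of state coordinates, and the guarantees of Theorem 2 are proved only for quadratic objective functions.
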